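# Beyond Global Risk: A Pointwise Theory for Stepwise Knot Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free-knot regression splines, which include univariate shallow ReLU networks, are designed to spend their parameters where the target is irregular. However, their known guarantees concern the average error of a global minimizer of a nonconvex criterion. They cover neither the error at a given point nor the stepwise searches used in practice. We settle both questions for splines of every order $k\ge2$. Suppose that penalized least squares cannot be improved by deleting one knot or by adding up to $k+1$. We prove that the fit then attains the best local bias–variance trade-off at all points simultaneously, up to the usual logarithm. One penalty works for every target, and the design may be highly nonuniform. The number $k+1$ is sharp: with $k$ knots per step, the search can stop at a polynomially worse rate. The theory gives a polynomial-time algorithm, minimax sup-norm rates for width-penalized ReLU networks, componentwise bounds for additive models, and a locally adaptive posterior that can be sampled in polynomial time.

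## 1. Introduction

A spline of order $k$ with free knots has the form

$$s(x)=p(x)+\sum_{t\in\tau}a_t\,(x-t)_+^{k-1},$$

where $p$ is a polynomial of degree less than $k$. For $k=2$ this is a one-hidden-layer ReLU network. The knots are commonly chosen by adding and deleting a few at a time and refitting by least squares (Friedman and Silverman, 1989; Friedman, 1991; Stone et al., 1997).

The purpose of choosing knots from the data is *spatial adaptation*: the error at $x$ should depend only on the regularity of the target and the amount of data near $x$. Donoho and Johnstone (1994) asked how close such methods can come to an oracle. Model selection theory answers this question for the average squared error of an exhaustive search. It leaves two gaps. First, a small average error does not exclude narrow spikes created by clustered knots. Second, a stepwise search reaches only a local minimum.

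In this work we show that both gaps are governed by one number. A compactly supported spline needs $k+1$ knots. A search that can add that many detects local structure at every scale, and single deletions remove every cluster large enough to create a spike. Our contributions are as follows.

1. We prove a pointwise oracle inequality, and a global one, for **every** local minimum with respect to these moves. Such a minimum can be found in polynomial time.
2. We prove that both inequalities fail by a polynomial factor if at most $k$ knots may be added per step.
3. We extend the pointwise inequality to random designs, ReLU networks, additive models and Bayesian free-knot splines.

### 1.1 Literature review

Global oracle inequalities for exhaustive search follow from Barron et al. (1999), and Shen et al. (2022) give sharp rates for free-knot splines. Local theory for spline least squares assumes knots that do not depend on the responses (Huang, 2003). General analyses of forward–backward selection (Zhang, 2011) and of Bayesian variable selection (Yang et al., 2016) require sparse eigenvalue bounds. These degenerate here because neighbouring units are almost collinear.

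Pointwise adaptation is achieved by wavelet thresholding and by local bandwidth selection (Lepski et al., 1997; Goldenshluger and Nemirovski, 1997), including on nonuniform designs (Gaïffas, 2009). Our question is whether knot selection achieves it. Three results are closest.

- Schmidt-Hieber and Zamolodtchikov (2024) obtain design-dependent local rates for least squares over a known Lipschitz class.
- Chatterjee (2024) obtains pointwise bounds for total variation denoising and for a higher-order min–max estimator. The best tuning parameter depends on the local smoothness.
- Ročková and Rousseau (2024) obtain locally adaptive posteriors from wavelet, tree and piecewise constant partition priors.

We allow any smoothness up to $k$, unknown and varying with location, and use a single penalty. To our knowledge, no such guarantee was known for free knots with $k\ge2$, even for the global minimizer.

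The proofs use classical facts about B-splines and band matrices, stated in Section 2.2. B-splines on fitted knots serve as perturbations in Balabdaoui and Wellner (2007), and Balabdaoui et al. (2013) identify coalescing knots as the obstacle in that setting. Our lower bound extends the observation that binary segmentation misses short segments (Olshen et al., 2004).

## 2. Preliminaries

We observe $y_i=f(x_i)+\varepsilon_i$ for $i=1,\dots,n$, where $x_i\in[0,1)$ and $f$ is bounded. Given the inputs, the errors are independent and satisfy $\mathbb E e^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

Inner products are Euclidean, with functions evaluated at the inputs. For an interval $I$, let $|I|$ be its length, $N(I)$ its number of inputs, and $\|g\|_I^2=\sum_{x_i\in I}g(x_i)^2$. Fix $k\ge2$, and let $\mathcal P$ be the polynomials of degree less than $k$.

### 2.1 Spline spaces

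Candidate knots come from a grid $0=z_0<\dots<z_G=1$ with $G\ge2$. A *cell* is a set $[z_{j-1},z_j)$, and a *grid interval* is a nonempty union of consecutive cells.

A *knot set* $\tau$ is a multiset of interior grid points, each of multiplicity at most $k$. Its size $|\tau|$ counts multiplicities. The space $S_\tau$ is spanned by $\mathcal P$ and, for each knot $t$ of multiplicity $m$, the functions

$$(x-t)_+^{k-1},\dots,(x-t)_+^{k-m},\qquad\text{where }(x-t)_+^0=1\{x\ge t\}.$$

A repeated knot is the usual limit of coalescing units. Section 4.2 treats distinct knots separately.

**Condition 1.** There is a constant $A\ge1$ such that:

(a) every cell contains an input, and the counts of adjacent cells differ by a factor of at most $A$;

(b) for all $p\in\mathcal P$ and all grid intervals $I\subseteq J$ with $|I|\ge|J|/k$,
$$N(J)\,\sup_I p^2\le A\,\|p\|_I^2 .$$

The condition holds for equally spaced inputs with $k$ inputs per cell. It also holds with high probability for samples from any doubling distribution (Appendix B.1). It implies $G\le n/k$ and makes $\|\cdot\|$ a norm on every $S_\tau$. Unless stated otherwise, positive constants $c$ and $C$ depend only on $k$ and $A$.

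### 2.2 B-splines

Let $W$ be a grid interval with $M$ knots in its interior. List them in order and add $k$ copies of each endpoint, obtaining $t_1\le\dots\le t_{M+2k}$. The knots cut $W$ into *pieces*. Put $I_j=[t_j,t_{j+k})$ and $N_j=N(I_j)$.

**Theorem 1** (Curry and Schoenberg, 1966; de Boor and Fix, 1973). *The splines on $W$ with these knots have a basis $B_1,\dots,B_{M+k}$ with the following properties.*

1. *The $B_j$ are nonnegative and sum to one on $W$. Each $B_j$ vanishes outside $I_j$. Extended by zero, it is a spline whose only knots are $t_j,\dots,t_{j+k}$.*
2. *Let $s=\sum_jc_jB_j$. If an interval $Q\subseteq I_j$ has no interior knot and $|Q|\ge|I_j|/k$, then $|c_j|\le C\sup_Q|s|$.*

Property 2 is the de Boor–Fix formula at an interior point of $Q$, combined with Markov's inequality for polynomials.

Normalize by $\phi_j=B_j/\sqrt{N_j}$, and write $s=\sum_j\gamma_j\phi_j$. Let $Q_j$ be the longest piece in $I_j$, so that $|Q_j|\ge|I_j|/k$. Then

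$$|\gamma_j|\le C\|s\|_{Q_j},\qquad c\sum_j\gamma_j^2\le\|s\|_W^2\le\sum_j\gamma_j^2. \tag{1}$$

The first bound follows from property 2 and Condition 1(b). Summing its square gives the second, because each piece lies in $k$ supports. The third is Jensen's inequality.

Thus the Gram matrix $\Gamma=(\langle\phi_j,\phi_l\rangle)$ has bandwidth less than $k$ and spectrum in $[c,1]$. By Demko et al. (1984), any such symmetric matrix satisfies

$$|(\Gamma^{-1})_{jl}|\le C\zeta^{|j-l|}, \tag{2}$$

where $C$ and $\zeta\in(0,1)$ depend only on the bandwidth and the spectral bounds.

### 2.3 Definition of stable knot sets

Let $\hat f_\tau$ be the least squares fit in $S_\tau$. For a penalty $\kappa>0$, put

$$R(\tau)=\|y-\hat f_\tau\|^2,\qquad \Phi(\tau)=R(\tau)+\kappa|\tau|.$$

A *block* consists of $a$ copies of $z$ and $k+1-a$ copies of $z'$, where $[z,z')$ is a grid interval and $1\le a\le k$. Copies of $0$ and $1$ are discarded. We write $\tau\vee\omega$ for the knot set with the larger of the two multiplicities at each point, and $\tau-t$ for $\tau$ with one copy of $t$ removed.

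**Definition 2.** A knot set $\tau$ is *stable* if

- **(P)** $R(\tau-t)-R(\tau)\ge\kappa$ for every $t\in\tau$;
- **(G)** $R(\tau)-R(\tau\vee\omega)\le4k\kappa$ for every block $\omega$.

If $\Phi$ cannot be lowered by deleting one knot or adding at most $k+1$, then $\tau$ is stable. In particular, every global minimizer is stable.

The noise enters our analysis only through the event

$$\mathcal E(\nu):\quad |\langle\varepsilon,p1_I\rangle|\le\nu\|p\|_I\quad\text{for all grid intervals }I\text{ and all }p\in\mathcal P.$$

Take an orthonormal basis of $\mathcal P$ on each grid interval. A union bound shows that $\mathcal E(\nu)$ fails with probability at most $kn^2e^{-\nu^2/(2k\sigma^2)}$. This is at most $1/n$ when $\nu^2\ge8k\sigma^2\log n$.

## 3. Spatial Adaptation of Stepwise Selection

We first explain why small moves fail. We then give the algorithm and the main theorem.

### 3.1 Moves with at most $k$ knots

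A spline with at most $k$ knots cannot concentrate in the middle of the domain. It therefore has little correlation with a narrow bump.

**Theorem 3.** *Let $x_i=(i-1)/n$, let $4k$ divide $n$, and let the cells have length $k/n$. Suppose that $f$ vanishes outside $[1/4,3/4)$ and that $\sum_i|f(x_i)|\le c\sqrt{n\kappa}$ for a sufficiently small $c$. On $\mathcal E(\nu)$ with $\nu^2\le\kappa/(4k+4)$,*

$$\Phi(\tau)>\Phi(\emptyset)\quad\text{whenever }1\le|\tau|\le k,\qquad\text{and}\qquad\sup|\hat f_\emptyset|\le C\sqrt{\kappa/n}.$$

**Proof.** Let $|\tau|\le k$. Any $k+1$ consecutive knots of the extended sequence on $[0,1)$ include $0$ or $1$. So every B-spline whose support meets $[1/4,3/4)$ has $N_j\ge n/4$. By (1), every $s\in S_\tau$ satisfies $|s|\le C\|s\|/\sqrt n$ on $[1/4,3/4)$. Since $s$ has at most $k+1$ pieces,

$$|\langle y,s\rangle|\le\big(Cc\sqrt\kappa+\nu\sqrt{k+1}\big)\|s\|\le\tfrac34\sqrt\kappa\,\|s\|.$$

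Hence $R(\emptyset)-R(\tau)\le\|\hat f_\tau\|^2<\kappa$, which gives the first claim. The second follows from $\|\hat f_\emptyset\|^2<\kappa$ and Condition 1(b). ∎

Take $\sigma=1$ and $\kappa$ a large multiple of $\log n$. A descent search that starts from the empty set and adds at most $k$ knots per step never moves in the following two examples.

- Let $f(x)=h^\alpha\psi((x-\tfrac12)/h)$, where $\psi$ is a fixed smooth bump, $0<\alpha\le k$, and $h$ is a small multiple of $(\kappa/n)^{1/(2\alpha+2)}$. These functions lie in a fixed $\alpha$-Hölder ball. The error at $1/2$ has order $(\log n/n)^{\alpha/(2\alpha+2)}$, whereas the optimal order is $(\log n/n)^{\alpha/(2\alpha+1)}$.
- Let $f$ be the indicator of a central grid interval holding a small multiple of $\sqrt{n\kappa}$ inputs. Then $\|\hat f_\emptyset-f\|^2$ has order $\sqrt{n\log n}$, whereas Theorem 4 gives $O(\log n)$.

### 3.2 Algorithm and main theorem

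**Algorithm 1: Stepwise selection with blocks**

> **Input:** data, grid, penalty $\kappa$, and any initial knot set $\tau$.
>
> **Repeat** until neither step applies:
> 1. If $R(\tau-t)-R(\tau)<\kappa$ for some $t\in\tau$, replace $\tau$ by $\tau-t$.
> 2. If $R(\tau)-R(\tau\vee\omega)>(k+2)\kappa$ for some block $\omega$, replace $\tau$ by $\tau\vee\omega$.
>
> **Return:** $\tau$ and $\hat f_\tau$.

The output is stable. Every step lowers $\Phi$, and every addition lowers it by more than $\kappa$. From the empty set there are therefore at most $\|y\|^2/\kappa$ additions.

The full knot set minimizes $R$ and has size less than $kG$. Starting from it, there are at most $kG$ additions and $O(k^2G)$ steps in total, whatever the data. Each step examines $O(kG^2)$ least squares fits.

To state the pointwise benchmark, let $E(W)=\inf_{p\in\mathcal P}\sup_W|f-p|$. For $x$ in a grid interval $W$, let $N(x,W)$ be the smallest $N(I)$ over grid intervals $I$ such that $x\in I\subseteq W$ and either $I=W$ or $I$ shares with $W$ an endpoint in $(0,1)$. In words, $N(x,W)$ counts the inputs on the sparser side of $x$, ignoring a side that reaches the end of the domain. Define

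$$\rho(x)=\min_{W\ni x}\Big\{E(W)+\sqrt{\kappa/N(x,W)}\Big\}. \tag{3}$$

This is the bias–variance trade-off of an oracle that knows $f$ and chooses a separate window at each point, with $\kappa$ in place of $\sigma^2$.

**Theorem 4 (Main Theorem).** *Under Condition 1 there are constants $\eta,C>0$ such that, on $\mathcal E(\eta\sqrt\kappa)$, every stable $\tau$ satisfies*

$$|\hat f_\tau(x)-f(x)|\le C\rho(x)\quad\text{for all }x\in[0,1), \tag{4}$$

$$\sqrt\kappa\,|s(x)|\le C\rho(x)\,\|s\|\quad\text{for all }x\in[0,1)\text{ and }s\in S_\tau, \tag{5}$$

$$\|\hat f_\tau-f\|^2+\kappa|\tau|\le C\min_{\omega}\min_{s\in S_\omega}\big\{\|s-f\|^2+\kappa(|\omega|+1)\big\}. \tag{6}$$

*In (6), $\omega$ ranges over all knot sets. The event has probability at least $1-1/n$ if $\kappa\ge C_0\sigma^2\log n$, where $C_0=8k/\eta^2$.*

**Remark 5.** The theorem has three features that we use below.

1. Neither the penalty nor the event depends on $f$.
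2. The conclusion holds however the stable set was found.
3. Inequality (5) bounds the leverage of the selected space, although no spacing beyond the grid is imposed on the knots.

The proof is in Appendix A. Property (G) bounds the error on each piece. Property (P) then forces two facts on any window where $f$ is nearly polynomial: the window contains boundedly many knots, and no B-spline near its centre has a small support.

## 4. More Designs and Models

The results of this section are proved in Appendix B.

### 4.1 Random designs

A probability measure $\mu$ on $[0,1)$ is *$D$-doubling* if $\mu(J)\le D\mu(I)$ for all subintervals $I\subseteq J$ with $|I|\ge|J|/2>0$. This allows densities that vanish or blow up like a power. Write $B(x,h)=(x-h,x+h)\cap[0,1)$.

**Corollary 6.** *Let the inputs be i.i.d. from a $D$-doubling $\mu$. There are constants $C_1,C$, depending only on $k$ and $D$, with the following property. Let $\ell=\lceil C_1\log n\rceil$, choose any grid with between $\ell$ and $2\ell$ inputs per cell, and let $\kappa\ge C_1\sigma^2\log n$. With probability at least $1-2/n$, every stable $\tau$ satisfies*

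$$|\hat f_\tau(x)-f(x)|\le C\left\{E(B(x,h))+\sqrt{\frac{\kappa}{n\,\mu(B(x,h))}}\right\}$$

*for all $x$ and $h$ with $n\mu(B(x,h))\ge C\log n$.*

The grid may be chosen from the inputs, for example at every $\ell$-th order statistic. Suppose that $\kappa\asymp\log n$, that $f$ is $\alpha$-Hölder at $x$ with $\alpha\le k$, and that $\mu(B(x,h))\gtrsim h^\beta$ for small $h$. The error at $x$ is then

$$O\big((\log n/n)^{\alpha/(2\alpha+\beta)}\big).$$

The procedure uses neither $\alpha$ nor $\beta$, and both may vary with $x$.

For $\beta=1$ this is the minimax sup-norm rate (Stone, 1982), and the logarithm is also necessary for pointwise adaptation (Lepski, 1990). For $\alpha=1$ it is the local rate of Schmidt-Hieber and Zamolodtchikov (2024). Since the bound is simultaneous in $x$, it can be integrated against any test distribution. It therefore controls the risk under covariate shift without reweighting.

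### 4.2 Networks with distinct units

If all knots are distinct, every member of $S_\tau$ is a network with activation $(\cdot)_+^{k-1}$ and $|\tau|+k$ units. The $k$ extra units have negative knots and represent the polynomial part.

Let $\bar S$ be the space in which every interior grid point is a simple knot. Let $\bar f$ be the least squares fit in $\bar S$ to the noiseless values $f(x_i)$.

**Theorem 7.** *Assume Condition 1. Let $\tau$ have distinct knots and satisfy (P). Suppose that (G) holds, in place of blocks, for all sets $\omega$ of at most $k+1$ distinct knots. For suitable constants $\eta,C>0$, on $\mathcal E(\eta\sqrt\kappa)$,*

$$|\hat f_\tau(x)-f(x)|\le C\big\{\rho(x)+\sup|f-\bar f|\big\}\quad\text{for all }x,$$

*and (6) holds with $\omega$ ranging over sets of distinct knots. If all cell counts are within a factor of two, then $\sup|f-\bar f|\le C\inf_{s\in\bar S}\sup|f-s|$.*

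For an $\alpha$-Hölder target with $\alpha\le k$, the last infimum is $O(\Delta^\alpha)$, where $\Delta$ is the largest cell length (de Boor, 2001, Chapter XII). For a density bounded above and below, the grid of Corollary 6 has $\Delta=O(\log n/n)$. Width-penalized empirical risk minimization over these networks therefore attains the minimax sup-norm rate adaptively.

### 4.3 Additive models

Let $X_1,\dots,X_n$ be i.i.d. uniform on $[0,1)^d$ with $d\ge2$, and let

$$y_i=f_0+\sum_{l=1}^df_l(X_{il})+\varepsilon_i,\qquad\int_0^1f_l=0.$$

Divide each axis into $G$ equal cells. A family $(\tau_1,\dots,\tau_d)$ is *stable* if (P) and (G) hold for the joint residual sum of squares whenever one $\tau_l$ is changed. Let $e_l$ be $f_l$ minus its $L^2$ projection onto the cellwise polynomials of degree less than $k$. Let $\rho_l$ be the benchmark (3) for $f_l$ on axis $l$.

**Theorem 8.** *There are constants $c_1,C$, depending only on $k$, with the following property. Suppose that*

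$$dG\le c_1\sqrt{n/\log n},\qquad\sum_l\sup e_l^2\le\sigma^2,\qquad\kappa\ge C\sigma^2\log n.$$

*With probability at least $1-C/n$, the least squares fit of every stable family, normalized by $\int\hat f_l=0$, satisfies $|\hat f_l(x)-f_l(x)|\le C\rho_l(x)$ for all $l$ and $x$.*

Thus each component obeys the bound that would hold if the others were known. Suppose all components lie in a fixed $\alpha_0$-Hölder ball with $1/2<\alpha_0\le k$. One may then take $G\asymp(n/\log n)^{1/(2\alpha_0+1)}$ and let $d$ grow polynomially in $n$.

## 5. Posterior Contraction and Sampling

We return to the model of Section 2. Put prior mass proportional to $n^{-\lambda|\tau|}$ on each knot set. Given $\tau$, use the unit-information prior of DiMatteo et al. (2001), whose density on $S_\tau$ is proportional to $\exp\{-\|s\|^2/(2n\sigma^2)\}$. With a Gaussian working likelihood of variance $\sigma^2$, the posterior on knot sets is

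$$\pi(\tau)\propto w^{-|\tau|}e^{-R(\tau)/T},\qquad w=n^\lambda\sqrt{n+1},\quad T=2\sigma^2(1+1/n). \tag{7}$$

In this section set $\kappa=(T/2)\log w$, which has order $\lambda\sigma^2\log n$.

**Theorem 9.** *Assume Condition 1, and let $\lambda$ exceed a sufficiently large constant. With probability at least $1-1/n$, the posterior assigns mass at least $1-2/n$ to*

$$\big\{s:\ |s(x)-f(x)|\le C\rho(x)+|f(x)|/n\ \text{ for all }x\big\}.$$

The birth–death sampler stays put with probability $1/2$. Otherwise it chooses an interior grid point and a sign uniformly, and proposes changing that multiplicity by one. It rejects values outside $\{0,\dots,k\}$ and applies the Metropolis rule to the rest.

**Theorem 10.** *For every response vector $y$ and every $\lambda\ge0$, the inverse spectral gap of this chain is at most $8k(k+1)^4G^2w^{3k}$. Started from the full knot set, the chain is within total variation distance $\delta\le1/2$ of $\pi$ after $n^{O(k(\lambda+1))}\log(1/\delta)$ steps.*

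Random moves of one knot therefore achieve in polynomial time what descent with $k$ knots cannot. The exponent is large, so Algorithm 1 has the better guarantee for point estimation. Both theorems are proved in Appendix C.

## 6. Conclusion

Knot selection by penalized least squares achieves ideal pointwise adaptation, and global optimization is not needed. It suffices to delete one knot or add $k+1$ at a time, and $k+1$ cannot be reduced. The same stability property explains the local accuracy of shallow networks, additive fits and free-knot posteriors.

The results have limits. The penalty must exceed an unoptimized multiple of $\sigma^2\log n$, so the usual BIC constant is not covered. Knots come from a candidate grid, and interactions between variables are not treated. The lower bound concerns descent searches, and does not apply to a forward pass that accepts unprofitable knots.

## Appendix A. Technical Details of the Main Theorem

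Fix a stable $\tau$. Write $\hat f=\hat f_\tau$, $r=y-\hat f$ and $\nu=\eta\sqrt\kappa$ with $\eta\le1$, and assume $\mathcal E(\nu)$. Constants do not depend on $\eta$ until it is fixed at the end of Section A.3.

### A.1 Consequences of stability

**Lemma 11.**

(i) *For every grid interval $Q$ and $q\in\mathcal P$, we have $|\langle\hat f-f,q1_Q\rangle|\le C\sqrt\kappa\,\|q\|_Q$.*

(ii) *If $g\in S_\tau$ is supported on $L$ disjoint grid intervals and is a polynomial on each, then $|\langle\hat f-f,g\rangle|\le\nu\sqrt L\,\|g\|$.*

(iii) *If $g\in S_\tau$ and $\hat f-g\in S_{\tau-t}$ for some $t\in\tau$, then $\|g\|^2\ge\kappa$.*

**Proof.** (i) Consider the $k$ normalized B-splines on $Q$ with no interior knots. Each, extended by zero, belongs to $S_\omega$ for a block $\omega$. Adding its best multiple to $\hat f$ lowers the residual sum of squares by $\langle r,\phi_j\rangle^2/\|\phi_j\|^2$. Since $\|\phi_j\|\le1$, property (G) gives $\langle r,\phi_j\rangle^2\le4k\kappa$. Expanding $q$ in this basis and using (1), we obtain

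$$|\langle r,q1_Q\rangle|\le C\sqrt\kappa\,\|q\|_Q. \tag{8}$$

Now use $\hat f-f=\varepsilon-r$ and $\mathcal E(\nu)$.

(ii) Since $r\perp S_\tau$, the inner product equals $\langle\varepsilon,g\rangle$. Apply $\mathcal E(\nu)$ on each interval, and then Cauchy–Schwarz.

(iii) By (P) and orthogonality, $R(\tau)+\kappa\le R(\tau-t)\le\|r+g\|^2=R(\tau)+\|g\|^2$. ∎

The rest of this appendix uses stability and the noise only through Lemma 11.

Suppose $\hat f$ is a polynomial on a grid interval $Q$, and let $p\in\mathcal P$. Part (i) with $q=\hat f-p$ gives

$$\|\hat f-p\|_Q\le\|f-p\|_Q+C\sqrt\kappa. \tag{9}$$

Call a grid interval $W$ *quiet* if $\|f-p\|_W\le\nu$ for some $p\in\mathcal P$. For such $W$ and $p$, put $u=\hat f-p$. Form the pieces and B-splines on $W$ from the knots of $\tau$ in its interior. By (9) and part (ii),

$$\|u\|_Q\le C\sqrt\kappa\quad\text{for every piece }Q\text{ of }W, \tag{10}$$

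$$|\langle u,g\rangle|\le2\nu\sqrt L\,\|g\|\quad\text{if }g\in S_\tau\text{ is supported on at most }L\text{ pieces of }W. \tag{11}$$

### A.2 Quiet intervals contain few knots

**Lemma 12.** *There is an integer constant $M_0$ such that, for all sufficiently small $\eta$, a quiet interval has at most $M_0$ interior knots, counted with multiplicity.*

**Proof.** Let $M\ge2k+2$ be the number of interior knots. Write $u=\sum_j\gamma_j\phi_j$ on $W$, and let $b=\Gamma\gamma$, so that $b_j=\langle u,\phi_j\rangle$.

Each $\phi_j$ is supported on at most $k$ pieces. Hence (10) gives $|b_j|\le C\sqrt\kappa$ for all $j$. For $k<j\le M$, all knots of $\phi_j$ are interior to $W$. Then $\phi_j\in S_\tau$, and (11) gives $|b_j|\le C\nu$.

Put $l=\lceil M/2\rceil+k$. The indices $l-k,\dots,l$ lie in $(k,M]$, at distance at least $M/2-k$ from all indices outside that range. By (2),

$$|\gamma_j|\le C\big(\nu+\sqrt\kappa\,\zeta^{M/2}\big),\qquad l-k\le j\le l.$$

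Let $g=\sum_{j=l-k}^l\gamma_j\phi_j\in S_\tau$. On $W$, the function $\hat f-g$ equals $p$ plus a combination of B-splines whose knot lists omit the index $l$. Thus $\hat f-g\in S_{\tau-t_l}$. Lemma 11(iii) and (1) give

$$\kappa\le\|g\|^2\le C\kappa\,(\eta^2+\zeta^M).$$

If $C\eta^2\le1/2$, this bounds $M$ by a constant independent of $\eta$. ∎

### A.3 Quiet intervals contain no narrow spike

**Lemma 13.** *Let $\eta$ be sufficiently small, let $W$ be quiet, and let $x\in W$. Every B-spline on $W$ with $x\in I_j$ satisfies $N_j\ge c\,N(x,W)$.*

**Proof.** By Lemma 12, $W$ has at most $L=M_0+1$ pieces. Let $H\ge AL$ be a constant to be chosen. Suppose that $H^{L+1}N_j<N(x,W)$. We will delete a knot at a cost below $\kappa$.

*Step 1: separating scales.* The $L+1$ ranges $(H^aN_j,H^{a+1}N_j]$, for $0\le a\le L$, are disjoint. So one of them contains the count of no piece. Write it as $(\theta,H\theta]$. Call a piece *light* if its count is at most $\theta$, and *heavy* otherwise. A heavy piece has count above $H\theta$.

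All pieces in $I_j$ are light. Let $U$ be the maximal run of light pieces containing $I_j$. Then $x\in U$ and

$$N(U)\le L\theta\le H\theta<N(x,W).$$

By the definition of $N(x,W)$, we have $U\ne W$, and $U$ shares with $W$ no endpoint in $(0,1)$. Each end of $U$ therefore either is an end of the domain or adjoins a heavy piece. At least one end adjoins a heavy piece.

Let $Q$ be a heavy neighbour of $U$. If $|Q|\le|U|$, then Condition 1(b), applied to $U\subset U\cup Q$ and the constant polynomial, gives $N(Q)\le AL\theta\le H\theta$. This is impossible, so $|Q|>|U|$. Moreover, (10) and Condition 1(b) give

$$\sup_Q|u|\le C\sqrt{\kappa/(H\theta)}. \tag{12}$$

*Step 2: a replacement with fewer knots.* Suppose first that $U$ has two heavy neighbours $Q_-$ and $Q_+$. The closure of $U$ then lies in the interior of $W$ and contains the $k+1$ knots $t_j,\dots,t_{j+k}$ of $\tau$. Keep $k$ of these, and discard all other knots in that closure.

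On $V=Q_-\cup U\cup Q_+$, the retained knots define $2k$ B-splines. The first $k$ have supports that contain $Q_-$ and lie in $Q_-\cup U$, and they span $\mathcal P$ on $Q_-$. The last $k$ have the same properties with respect to $Q_+$. Hence some combination $v$ of these $2k$ functions equals $u$ on $Q_-\cup Q_+$.

Since $|Q_\pm|>|U|$ and $k\ge2$, property 2 of Theorem 1 bounds every coefficient of $v$ by $C\sup_{Q_-\cup Q_+}|u|$. Thus (12) yields

$$\sup_U|v|\le C\sqrt{\kappa/(H\theta)}. \tag{13}$$

Suppose instead that $U$ reaches an end of the domain and has one heavy neighbour $Q$. Put $V=U\cup Q$, and let $v$ be the polynomial that equals $u$ on $Q$. This discards the knot between $U$ and $Q$. Polynomial extrapolation over a distance $|U|<|Q|$ again gives (13).

*Step 3: the cost of the replacement.* In both cases put $g=(u-v)1_U$. On $V$, the function $u-v$ is a spline with knots in $\tau$, and it vanishes on the heavy neighbours. So $g\in S_\tau$.

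The function $\hat f-g$ equals $p+v$ on $V$ and equals $\hat f$ outside $U$. It therefore lies in $S_{\tau-t}$ for a discarded knot $t$. Lemma 11(iii) gives $\|g\|\ge\sqrt\kappa$.

On the other hand, (11), (13) and $N(U)\le L\theta$ give

$$\|g\|^2=\langle u,g\rangle-\langle v,g\rangle\le\Big(2\eta\sqrt L+C\sqrt{L/H}\Big)\sqrt\kappa\,\|g\|.$$

Choose $H$ so that $C\sqrt{L/H}\le1/3$, and require $\eta\le1/(6\sqrt L)$. Then $\|g\|\le\frac23\sqrt\kappa$, a contradiction. The lemma follows with $c=H^{-L-1}$. ∎

We now fix $\eta$ so that Lemmas 12 and 13 hold.

### A.4 Proof of the Main Theorem

*Proof of (4) and (5).* Let $W$ attain the minimum in (3), and let $p$ attain $E=E(W)$. Put

$$m=\min\{N(x,W),\ \nu^2/(2E^2)\},$$

where the second term is infinite if $E=0$. Then $E+\sqrt{\kappa/m}\le C\rho(x)$. Let $Q_x$ be the cell containing $x$.

Suppose $N(Q_x)>m$. Condition 1(b) gives $|s(x)|\le\sqrt{A/N(Q_x)}\,\|s\|_{Q_x}$ for every $s\in S_\tau$, which proves (5). Taking $s=\hat f-p$ and using (9) gives $|\hat f(x)-p(x)|\le C(E+\sqrt{\kappa/m})$, which proves (4).

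Now suppose $N(Q_x)\le m$. Let $W^+$ be the largest grid interval in $W$ that begins with $Q_x$ and has count at most $m$. Define $W^-$ in the same way, ending with $Q_x$. Their union $W'$ has count at most $2m$. Thus $\|f-p\|_{W'}\le E\sqrt{2m}\le\nu$, and $W'$ is quiet.

We claim that $N(x,W')\ge m/(1+A)$. Suppose the right endpoint of $W'$ lies in $(0,1)$. If it is also the right endpoint of $W$, then $N(W^+)\ge N(x,W)\ge m$. Otherwise, maximality and Condition 1(a) give $(1+A)N(W^+)>m$. The left endpoint is treated in the same way. In the remaining case $W'=[0,1)$, we have $N(x,W')=n\ge m$. This proves the claim.

For $s\in S_\tau$, the value $s(x)$ is a convex combination of the coefficients $\gamma_j/\sqrt{N_j}$ on $W'$ for which $x\in I_j$. By (1) and Lemma 13,

$$|s(x)|\le\frac{C}{\sqrt m}\ \max_{Q\text{ a piece of }W'}\|s\|_Q.$$

This proves (5). Taking $s=\hat f-p$ and using (10) and $|f(x)-p(x)|\le E$ proves (4).

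*Proof of (6).* Fix $\omega$ and $s\in S_\omega$. Within each piece of $s$, scan the cells from left to right. Whenever the accumulated value of $\|f-s\|^2$ exceeds $\nu^2$, close the current interval, split off its last cell, and restart. This partitions $[0,1)$ into

$$K\le|\omega|+1+2\|f-s\|^2/\nu^2$$

grid intervals, each of which is quiet or is a single cell.

Each of these intervals has at most $M_0$ interior knots, and each endpoint has multiplicity at most $k$. Hence $|\tau|\le(M_0+k)K$, which is the required bound on $\kappa|\tau|$.

Finally, $\hat f-s$ has at most $|\tau|+|\omega|+1$ pieces. Square (9) and sum over the common refinement of the two partitions to obtain

$$\|\hat f-s\|^2\le2\|f-s\|^2+C\kappa(|\tau|+|\omega|+1).$$

Together with the bound on $|\tau|$ and the triangle inequality, this gives (6). ∎

## Appendix B. Technical Details for More Designs and Models

### B.1 Verification of Condition 1

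Split an interval $I$ into $4k^2$ equal parts. For $p\in\mathcal P$, Markov's inequality gives $\sup_I|p'|\le2k^2|I|^{-1}\sup_I|p|$. So $|p|\ge\frac12\sup_I|p|$ throughout one part. Condition 1(b) therefore holds if every part contains at least $cN(J)$ inputs.

For equally spaced inputs this is true when $N(I)\ge4k^2$. Up to translation and scaling, there are finitely many smaller configurations. Each has at least $k$ distinct inputs, so equivalence of norms handles them.

Now let $\mu$ be doubling. Then $\mu$ has no atoms. Apply Bernstein's inequality to all intervals between its $1/n$-quantiles, and round the endpoints of an arbitrary interval to these quantiles. With probability at least $1-n^{-2}$, every subinterval $I$ of $[0,1)$ satisfies

$$\tfrac12n\mu(I)-C\log n\le N(I)\le2n\mu(I)+C\log n. \tag{14}$$

If $|I|\ge|J|/k$, each part $I'$ of $I$ has length at least $|J|/(4k^3)$. Repeated doubling gives $\mu(I')\ge c\mu(J)$, with $c$ depending only on $k$ and $D$. By (14), $N(I')\ge cN(J)/4-C\log n$. Thus Condition 1(b) holds for every grid whose cells each contain at least $C_1\log n$ inputs, provided $C_1$ is large.

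### B.2 Proof of Corollary 6

On the event (14), the stated grid satisfies Condition 1. Put $B=B(x,h)$, and let $W$ be the union of the cells contained in $B$.

Suppose $x+h<1$. Then $\mu([x,x+h))\ge\mu(B)/D$. By (14) and the assumed lower bound on $n\mu(B)$, the interval $[x,x+h)$ contains at least $n\mu(B)/(4D)+2\ell$ inputs. So the cell of $x$ ends before $x+h$, and removing an incomplete last cell leaves at least $n\mu(B)/(4D)$ inputs.

The same argument applies on the left when $x-h\ge0$. In the other cases $B$ reaches the corresponding end of the domain. Hence $x\in W$ and $N(x,W)\ge n\mu(B)/(4D)$. Since $E(W)\le E(B)$, Theorem 4, applied conditionally on the inputs, completes the proof. ∎

### B.3 Proof of Theorem 7

We verify Lemma 11 with $\bar f$ in place of $f$. Parts (ii) and (iii) are unchanged, because $f-\bar f\perp\bar S$ and $S_\tau\subseteq\bar S$.

For part (i), put $e=\hat f-\bar f\in\bar S$. Let $\phi\in\bar S$ be any normalized B-spline. It has at most $k+1$ interior knots, all distinct. The growth assumption and $\mathcal E(\nu)$ give

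$$|\langle e,\phi\rangle|=|\langle\varepsilon-r,\phi\rangle|\le C\sqrt\kappa. \tag{15}$$

Apply (15) to the basis of $\bar S$. By (2), all normalized coefficients of $e$ are at most $C\sqrt\kappa$ in absolute value. Hence $\|e\|_Q\le C\sqrt\kappa$ on every cell. This proves (i) when $Q$ has at most $2k$ cells.

For a longer $Q$, use the B-spline basis on $Q$ whose interior knots are its first $k-1$ and last $k-1$ interior grid points. Of these $3k-2$ functions, $k$ have only simple knots and satisfy (15). Each of the others is supported on at most $k-1$ cells, so the cellwise bound gives $|\langle e,\phi_j\rangle|\le C\sqrt\kappa$ for it too. Expanding $q$ and using (1) proves (i).

Appendix A now gives (4) and (6) for $\bar f$. Replacing $\bar f$ by $f$ changes each $E(W)$ by at most $\sup|f-\bar f|$, which yields the pointwise claim. The global claim follows from the identity $\|s-f\|^2=\|s-\bar f\|^2+\|\bar f-f\|^2$ for $s\in\bar S$.

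Finally, suppose the cell counts lie in $[\ell,2\ell]$, and let $s\in\bar S$. For the basis of $\bar S$,

$$|\langle\bar f-s,\phi_j\rangle|=|\langle f-s,\phi_j\rangle|\le\sqrt{2k\ell}\,\sup|f-s|.$$

By (2) and $N_j\ge\ell$, we get $\sup|\bar f-s|\le C\sup|f-s|$. ∎

### B.4 Proof of Theorem 8

For small $c_1$, Section B.1 shows that Condition 1 and (14) hold on all axes with probability at least $1-1/n$. On this event, $\|p\|_I^2$ is comparable to $n\int_Ip^2$ for every grid interval $I$ and $p\in\mathcal P$.

On each grid interval take the first $k$ Legendre polynomials, extended by zero and scaled so that $n\int\phi^2=1$. Let $\phi$ and $\psi$ range over these functions, and put $\psi^\circ=\psi-\int\psi$. All of them are bounded by $C\sqrt{G/n}$. With probability at least $1-C/n$, for all $\phi$, $\psi$ and $j\ne l$,

$$\Big|\sum_i\phi(X_{ij})\psi^\circ(X_{il})\Big|\le C\sqrt{\frac{\log n}{n}}, \tag{16}$$

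$$\Big|\sum_i\phi(X_{ij})\Big(\varepsilon_i+\sum_{l'\ne j}e_{l'}(X_{il'})\Big)\Big|+\Big|\sum_i\phi(X_{ij})e_j(X_{ij})\Big|\le C\sigma\sqrt{\log n}. \tag{17}$$

Each bound follows from a tail inequality and a union bound over polynomially many choices.

- In (16), the summands are centred, are bounded by $CG/n$, and have total variance at most $1/n$. Apply Bernstein's inequality.
- In the first sum of (17), condition on coordinate $j$. The bracketed variables are then independent and sub-Gaussian with variance proxy $2\sigma^2$.
- In the second sum of (17), the summands are centred because $\int\phi e_j=0$. They are bounded by $C\sigma\sqrt{G/n}$ and have total variance at most $\sigma^2$. Apply Bernstein's inequality.

Fix a stable family. Put $u_l=\hat f_l-f_l+e_l$ and $u_0=\hat f_0-f_0$. The residual is

$$r=\varepsilon+\sum_{l=1}^d(e_l-u_l)-u_0. \tag{18}$$

For $l\ge1$, the function $u_l$ is a combination of the $kG$ Legendre functions supported on single cells. Let $b$ be the largest absolute coefficient over all $l\ge1$. Since $\int u_l=0$, each $\psi$ in this expansion may be replaced by $\psi^\circ$. For $\phi$ on axis $j$, (16) therefore gives

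$$\sum_{l\ge1,\ l\ne j}|\langle u_l,\phi\rangle|\le Cc_1b. \tag{19}$$

For the constant function $\phi=n^{-1/2}$, which belongs to every axis, the term $l=j$ may be included. Since $r\perp1$, equations (17)–(19) give $\sqrt n\,|u_0|\le C(\sqrt\kappa+c_1b)$.

The bound (8) uses only (G), so it holds on every axis. Combining it with (17)–(19) gives $|\langle u_j,\phi\rangle|\le C(\sqrt\kappa+c_1b)$ for every $\phi$ on axis $j$. On each cell, the Gram matrix of the Legendre functions has eigenvalues bounded below. Hence $b\le C(\sqrt\kappa+c_1b)$. For small $c_1$ we conclude that $b\le C\sqrt\kappa$ and $|u_0|\le C\sqrt{\kappa/n}$.

Now consider the univariate problem on axis $j$ with response

$$r+\hat f_j+u_0=f_j+\xi,\qquad \xi=\varepsilon+\sum_{l\ge1,\ l\ne j}(e_l-u_l).$$

Its least squares fit in $S_{\tau_j}$ is $\hat f_j+u_0$. Freezing the other components can only increase the cost of a deletion and decrease the gain of an addition. So $\tau_j$ is stable for this problem.

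By (17) and (19), the noise $\xi$ satisfies $\mathcal E(\nu)$ with $\nu=C(\sigma\sqrt{\log n}+c_1\sqrt\kappa)$. This is at most $\eta\sqrt\kappa$ for suitable constants in the hypotheses. Theorem 4 is deterministic on this event, so $|\hat f_j+u_0-f_j|\le C\rho_j$. Since $\rho_j\ge\sqrt{\kappa/n}$, the term $u_0$ is absorbed. ∎

## Appendix C. Technical Details for the Posterior

### C.1 Proof of Theorem 9

Given $\tau$, the marginal working law of $y$ is $\mathcal N(0,\sigma^2(I+nP_\tau))$, where $P_\tau$ is the orthogonal projection onto $S_\tau$. This gives (7). Also $\kappa\ge\lambda\sigma^2\log n$, so Theorem 4 applies when $\lambda\ge C_0$.

We first show that a posterior draw of $\tau$ is stable with high probability. The argument compares a model with its neighbours, as Hoffmann et al. (2015) do for wavelet coefficients. Note that $e^{\kappa/T}=w^{1/2}$.

- If (P) fails at $t$, then $\pi(\tau)\le w^{-1/2}\pi(\tau-t)$. For fixed $t$, the map $\tau\mapsto\tau-t$ is injective.
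- If (G) fails at $\omega$, then $\pi(\tau)\le w^{k+1-2k}\pi(\tau\vee\omega)\le w^{-1}\pi(\tau\vee\omega)$. For fixed $\omega$, the map $\tau\mapsto\tau\vee\omega$ is at most $(k+1)^2$-to-one.

There are at most $n$ choices of $t$ and $kn^2$ choices of $\omega$. So the unstable sets have posterior mass at most

$$nw^{-1/2}+k(k+1)^2n^2w^{-1},$$

which is at most $1/n$ for large $\lambda$.

Given $\tau$, a posterior draw has the form

$$s=\frac{n}{n+1}\hat f_\tau+\sigma\sqrt{\frac n{n+1}}\,Z_\tau,$$

where $Z_\tau$ is the least squares fit in $S_\tau$ to an independent standard Gaussian vector $Z$. Write $Z_\tau(x)=\langle Z,K_x\rangle$, where $K_x\in S_\tau$ represents evaluation at $x$. For stable $\tau$, (5) gives $\|K_x\|\le C\rho(x)/\sqrt\kappa$.

As $x$ ranges over one cell, the vectors $K_x$ span a space of dimension at most $k$. With probability at least $1-1/n$, the projections of $Z$ onto all $G$ of these spaces have norm at most $\sqrt{6k\log n}$. On that event, $\sigma|Z_\tau(x)|\le C\rho(x)$ for all $x$. Combining this with (4) proves the theorem. ∎

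### C.2 Proof of Theorem 10

We use canonical paths (Sinclair, 1992) with a left-to-right sweep, as in the cut-width bound of Berger et al. (2005). Suppose that each ordered pair $(\tau,\tau')$ is joined by a path of length at most $\Lambda$ with no repeated directed edge. Then the inverse spectral gap is at most

$$\Lambda\,\max_e\frac1{F(e)}\sum_{(\tau,\tau')\text{ using }e}\pi(\tau)\pi(\tau'), \tag{20}$$

where $F(e)$ is the stationary flow along $e$. For our chain, $F(e)$ is at least $1/(4G)$ times the smaller posterior mass of the two ends of $e$.

Identify a knot set with its multiplicities at the sites $1,\dots,G-1$. For $0\le j\le G$, let $\xi^j$ agree with $\tau'$ to the left of site $j$, equal $k$ at site $j$, and agree with $\tau$ to the right. Thus $\xi^0=\tau$ and $\xi^G=\tau'$.

To pass from $\xi^j$ to $\xi^{j+1}$, first raise site $j+1$ to $k$, and then lower site $j$ to its value in $\tau'$. Ignore the sites $0$ and $G$. The resulting path has length at most $2kG$ and repeats no directed edge.

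Let $\bar\xi^j$ be defined like $\xi^j$, with $\tau$ and $\tau'$ exchanged. A knot of multiplicity $k$ separates least squares into two independent problems, and adding knots never increases $R$. Therefore

$$R(\xi^j)+R(\bar\xi^j)\le R(\tau)+R(\tau'),\qquad|\xi^j|+|\bar\xi^j|\le|\tau|+|\tau'|+2k.$$

By (7), $\pi(\tau)\pi(\tau')\le w^{2k}\pi(\xi^j)\pi(\bar\xi^j)$.

Fix a directed edge $e$ that changes site $l$. Put $j=l-1$ if it raises that site, and $j=l+1$ if it lowers it. On any path using $e$, both ends of $e$ are obtained from $\xi^j$ by adding at most $k$ knots. Hence $F(e)\ge w^{-k}\pi(\xi^j)/(4G)$, and so

$$\frac{\pi(\tau)\pi(\tau')}{F(e)}\le4Gw^{3k}\,\pi(\bar\xi^j).$$

The edge $e$ and the state $\bar\xi^j$ determine $\tau$ and $\tau'$ outside the sites $j$ and $l$. So at most $(k+1)^4$ pairs share the same $\bar\xi^j$. Summing over $\bar\xi^j$ in (20) gives the stated bound on the inverse gap.

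The chain is lazy and reversible. From a state $\tau_0$, it therefore reaches total variation distance $\delta$ within $\lceil\mathrm{gap}^{-1}\log(1/(\delta\pi(\tau_0)))\rceil$ steps. The full knot set minimizes $R$, so its posterior mass is at least $w^{-kG}(k+1)^{-G}$. This gives the mixing time. ∎
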